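\documentclass[12pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=0.92in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\KM}{Krasnosel'ski\u\i-Mann}

\title{\textsf{\KM\ parameters beyond the unit interval:
exact conditions for strong convergence in the linear case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartz, Bauschke, and Gao proved that the \KM\ iteration of a linear
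nonexpansive mapping on a Hilbert space converges strongly if the parameters
lie in $[0,1]$ and $\sum(1-\lambda_n)\lambda_n=+\infty$.
We ask which parameters work once the restriction to $[0,1]$ is dropped.

We determine \emph{all} such real sequences. The divergent series alone is
sufficient, but it is not necessary. In Banach spaces exactly one further
condition, on a third-order sum, is needed, and the gap between the two
criteria characterizes Hilbert space up to isomorphism. Finally, real
parameters cannot improve the worst-case residual rate $1/\sqrt n$, whereas
an explicit complex sequence attains the optimal order $1/n$ at every step.
\end{abstract}

\section{Introduction}

Unless another setting is named,
\begin{equation}
\boxed{\text{$T$ is a linear nonexpansive mapping on a real Hilbert space $X$,
and $F:=\Fix T$.}}
\end{equation}
We write $T_\lambda:=(1-\lambda)\Id+\lambda T$. A starting point $x_0$ and a
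sequence $(\lambda_n)_\nnn$ of real numbers determine the
\emph{\KM\ iteration}
\begin{equation}
\label{e:KM}
\boxed{(\forall\nnn)\quad x_{n+1}:=T_{\lambda_n}x_n.}
\end{equation}
Reich \cite{Reich} obtained weak convergence, without linearity, for
parameters in $[0,1]$ that satisfy a divergent-series condition. In the
linear case, strong convergence is due to Baillon, Bruck, and Reich
\cite{BBR} for a constant parameter in $\left]0,1\right[$, and to Bauschke
and Gao \cite{BG} for parameters in a compact subset of that interval. The
next result contains both.

\begin{fact}[Bartz-Bauschke-Gao]
\label{f:BBG}
If every $\lambda_n$ belongs to $[0,1]$ and
$\sum_\nnn(1-\lambda_n)\lambda_n=+\infty$, then $x_n\to P_Fx_0$.
\end{fact}
\begin{proof}
See \cite[Theorem~2.3]{BBG}.
\end{proof}

The restriction to $[0,1]$ makes each step nonexpansive. In \cite{BBG,BG}
it is relaxed only for averaged $T$, by a rescaling that keeps the steps
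nonexpansive. Yet the series makes sense for all real parameters: a step
outside $[0,1]$ contributes a negative term, for which other steps might
compensate.

\emph{Our aim is to find all real sequences $(\lambda_n)_\nnn$ for which
the conclusion of Fact~\ref{f:BBG} holds for every $T$ and $x_0$, first in
Hilbert spaces and then in Banach spaces.}

Set $\mu_k:=(1-\lambda_k)\lambda_k$. For bounded parameters, the answer in
Hilbert space is
\[
(\exists\, r\geq0)\quad
\sum_{k<n}\mu_k+r\Big(\sum_{k<n}\mu_k^2\Big)^{1/2}\to+\infty .
\]
In particular, the classical series may even diverge to $-\infty$.
In Banach spaces one must also control $\sum_{k<n}(2\lambda_k-1)\mu_k$.
Both theorems below cover unbounded parameters as well.

Steps outside the classical range have been used in other ways. Long steps
for positive definite systems go back at least to Young \cite{Young}, and
Shugart and Altschuler \cite{SA} design schedules with negative steps for
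min-max problems. Combettes and Madariaga \cite{CM} allow random ``super
relaxations'' under a sign condition in conditional expectation at every
step, and obtain almost sure convergence. The closest precedent for our
Banach space theorem is the stability theory of difference schemes of
Thom\'ee \cite{Thomee} and of Brenner, Thom\'ee, and Wahlbin \cite{BTW}.
It treats the powers of one symbol, and so covers stability for
\emph{periodic} parameters on scalar $\ell^p$ spaces. We know of no earlier
characterization for arbitrary real sequences.

Section~\ref{s:main} contains the Hilbert space criterion
(Theorem~\ref{t:main}) and limiting examples. Banach spaces are treated in
Section~\ref{s:Banach} (Theorem~\ref{t:Banach}). In Section~\ref{s:complex}
we ask whether leaving $[0,1]$ can speed up the iteration
(Theorem~\ref{t:complex}), and Section~\ref{s:last} concludes.

Unexplained terminology is as in \cite{BC}. For a polynomial
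$q(z)=\sum a_jz^j$, put $\|q\|_\infty:=\max_{|z|=1}|q(z)|$,
$\|q\|_2:=(\sum|a_j|^2)^{1/2}$, and $\|q\|_A:=\sum|a_j|$. For functions on
$[-\pi,\pi]$, $\|\cdot\|_2$ is the norm of $L^2(d\theta/2\pi)$.
The positive constants $C,c$ may change from line to line and never depend
on $n$ or $\theta$.

\section{Main result}
\label{s:main}

We have $x_n=q_n(T)x_0$, where $q_n(z):=\prod_{k<n}(1-\lambda_k+\lambda_kz)$.
Observe that $\mu_k\leq1/4$ and that
\begin{equation}
\label{e:mod}
|1-\lambda_k+\lambda_ke^{i\theta}|^2=1-\mu_kt,
\quad\text{where } t:=|e^{i\theta}-1|^2=2-2\cos\theta\in[0,4].
\end{equation}
Define
\[
S_n:=\sum_{k<n}\mu_k,\qquad
W_n:=\Big(\sum_{k<n}\mu_k^2\Big)^{1/2},\qquad
\sigma_n:=\big(1+|S_n|+W_n\big)^{1/2},
\]
and, for $r\geq0$, the reweighted partial sums
\[
S_n(r):=\max\Big\{\sum_{k<n}e^{h_k}\mu_k \;\Big|\;
h\in\RR^n,\ \sum_{k<n}h_k^2\leq r^2\Big\}.
\]
Our condition on the parameters is
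\begin{equation}
\label{H}
\boxed{(\exists\,r\geq0)\quad S_n(r)\to+\infty.}\tag{H}
\end{equation}
The choice $r=0$ gives the divergent-series condition. We shall use the
inequalities
\begin{equation}
\label{e:Sr}
S_n\leq S_n(r)\leq S_n+re^rW_n
\qquad\text{and}\qquad
S_n(r+1)\geq S_n(r)+\tfrac12e^{-r}W_n.
\end{equation}
The upper bound follows from $|e^{h_k}-1|\leq e^r|h_k|$ and Cauchy-Schwarz.
For the last inequality we may assume $W_n>0$. Add the unit vector
$g:=(\mu_k/W_n)_{k<n}$ to a maximizer $h$ for $S_n(r)$, and use
$e^{h_k}\geq e^{-r}$ and $\mu_k(e^{g_k}-1)\geq\mu_kg_k/2\geq0$.
We also need the function $\psi(h):=e^h-1-h$. By Taylor's theorem,
\begin{equation}
\label{e:psi}
(\forall h\in\RR)\quad
\tfrac12e^{-|h|}h^2\leq\psi(h)\leq\tfrac12e^{|h|}h^2.
\end{equation}

\begin{proposition}
\label{p:Gauss}
Suppose that \eqref{H} holds. Then $\sigma_n\to\infty$ and
\begin{equation}
\label{e:Gauss}
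(\forall\nnn)(\forall\theta\in[-\pi,\pi])\quad
|q_n(e^{i\theta})|\leq Ce^{-c\sigma_n^2\theta^2}.
\end{equation}
The constants can be chosen so that \eqref{e:Gauss} remains true when any
one factor of $q_n$ is deleted.
\end{proposition}
\begin{proof}
Take $r$ as in \eqref{H}. By \eqref{e:Sr}, $S_n(r)\leq C\sigma_n^2$, so
$\sigma_n\to\infty$. For large $n$ we have $S_n(r)\geq1$, and then
\eqref{e:Sr} gives
\begin{equation}
\label{e:sigma}
\sigma_n^2\leq2S_n(r)+(1+re^r)W_n\leq CS_n(r+1).
\end{equation}
Let $h$ be a maximizer for $S_n(r+1)$. The inequality $v\leq e^{v-1}$,
applied to $v=e^{h_k}(1-\mu_kt)$, yields
\begin{equation}
\label{e:factor}
0\leq1-\mu_kt\leq\exp\big(\psi(h_k)-te^{h_k}\mu_k\big).
\end{equation}
By \eqref{e:psi}, the product of the right sides over $k<n$ is at most
$C\exp(-tS_n(r+1))$. Since $t\geq4\theta^2/\pi^2$, \eqref{e:mod} and
\eqref{e:sigma} imply \eqref{e:Gauss} for large $n$. Each right side in
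\eqref{e:factor} is at least $\exp(-e^{r+1})$, because $t\mu_k\leq1$; hence
deleting a factor only changes $C$. The finitely many remaining $n$ are
covered by enlarging $C$.
\end{proof}

The weights in the next proof are borrowed from the Lagrange multiplier
computation for Owen's empirical likelihood \cite{Owen}.

\begin{proposition}
\label{p:nec}
Suppose that $\sup_n\|q_n\|_\infty<+\infty$ and $\|q_n\|_2\to0$.
Then \eqref{H} holds.
\end{proposition}
\begin{proof}
On $[0,2]$, set $\phi_n(t):=\sum_{k<n}\log(1-\mu_kt)$. By \eqref{e:mod},
there is $b>0$ such that $\phi_n\leq b$ for all $n$. Let $t_n$ maximize
$\phi_n(t)-bt$ over $[0,2]$. This function vanishes at $0$ and is negative
at $2$. Thus $t_n<2$, and so
\[
\phi_n'(t_n)\leq b\qquad\text{and}\qquad t_n\phi_n'(t_n)=bt_n.
\]
With $h_k:=-\log(1-\mu_kt_n)$, we obtain
\[
\sum_{k<n}e^{h_k}\mu_k=-\phi_n'(t_n)\geq-b
\qquad\text{and}\qquad
\sum_{k<n}\psi(h_k)=\phi_n(t_n)-t_n\phi_n'(t_n)\leq b.
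\]
As $\psi$ is nonnegative and coercive, each $|h_k|$ is bounded in terms of
$b$. Then \eqref{e:psi} gives $\sum_{k<n}h_k^2\leq r^2$, where $r$ depends
only on $b$. Hence $S_n(r)\geq-b$, and \eqref{e:Sr} shows that
\[
S_n(r+1)\geq\max\big\{S_n,\ \tfrac12e^{-r}W_n-b\big\}.
\]
Suppose that $S_n(r+1)\not\to+\infty$. Then $S_n$ and $W_n$ are bounded
above along a subsequence. Because $\log(1-u)\geq-u-u^2$ for $u\leq1/2$,
along this subsequence we have $\phi_n(t)\geq-tS_n-t^2W_n^2\geq-C$ on
$[0,2]$. That is, $|q_n(e^{i\theta})|\geq c$ for $|\theta|\leq\pi/2$, which
contradicts $\|q_n\|_2\to0$.
\end{proof}

On any space of sequences indexed by $\ZZ$, let $R$ denote the shift
$(Ry)_l:=y_{l+1}$.

\begin{theorem}[main result]
\label{t:main}
For an arbitrary real sequence $(\lambda_n)_\nnn$, the following are
equivalent:
\begin{enumerate}[(i),nosep]
\item For all $X$, $T$, and $x_0$, the iteration \eqref{e:KM} converges
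strongly to $P_Fx_0$.
\item For all $X$, $T$, and $x_0$, it converges weakly to a point of $F$.
\item For $T=R$ on $\ell^2(\ZZ)$ and all $x_0$, it converges strongly to $0$.
\item Condition \eqref{H} holds.
\end{enumerate}
If $(\lambda_n)_\nnn$ is bounded, they are also equivalent to
\begin{equation}
\label{e:bounded}
(\exists\,r\geq0)\quad S_n+rW_n\to+\infty.
\end{equation}
\end{theorem}
\begin{proof}
Item (i) implies (ii) and, since $\Fix R=\{0\}$, also (iii).

Assume (ii) or (iii). By the uniform boundedness principle, the numbers
$\|q_n(R)\|=\|q_n\|_\infty$ are bounded. Under (ii), plane rotations show
that $q_n(e^{i\theta})\to0$ for $0<|\theta|\leq\pi$, so $\|q_n\|_2\to0$ by
dominated convergence. Under (iii), the same follows by starting at a
standard unit vector. Proposition~\ref{p:nec} now gives (iv).

Assume (iv). Von Neumann's inequality \cite{vN} states that
$\|q(T)\|\leq\|q\|_\infty$ for every polynomial $q$ and every linear
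nonexpansive $T$ on a complex Hilbert space. After complexifying $X$, we
get from Proposition~\ref{p:Gauss} that
\begin{equation}
\label{e:two}
\|q_n(T)\|\leq C\qquad\text{and}\qquad\|q_n(T)(\Id-T)\|\leq C/\sigma_n\to0.
\end{equation}
We finish with the density argument of \cite{BBG}. By \eqref{e:two},
$q_n(T)\to0$ pointwise on $\cran(\Id-T)$, and this subspace is $F^\perp$ by
\cite[Proposition~2.1]{BBG}. Since $q_n(T)$ is the identity on $F$, (i)
holds.

Finally, \eqref{H} implies \eqref{e:bounded} by \eqref{e:Sr}. Conversely,
suppose that $m:=\sup_k|\mu_k|<+\infty$ and take $r$ as in
\eqref{e:bounded}. Then $W_n>0$ for large $n$, and $h_k:=r\mu_k/W_n$ gives
\[
S_n(r)\geq S_n+rW_n+\sum_{k<n}\psi(h_k)\mu_k
\geq S_n+rW_n-\tfrac12mr^2e^r\to+\infty. \qedhere
\]
\end{proof}

\begin{remark}[the divergent series alone suffices]
The hypothesis $\lambda_n\in[0,1]$ can be erased from Fact~\ref{f:BBG}.
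For instance, one may take $\lambda_n=-\sqrt n/4$ when $n$ is a power of
$4$, and $\lambda_n=1/2$ otherwise, since then $S_n\geq n/6-O(\sqrt n)$.
\end{remark}

\begin{remark}[the series may diverge to $-\infty$]
Let $0<\alpha<1$, and choose $\lambda_k\geq1/2$ so that
$\mu_k=(-1)^k/4-(k+1)^{-\alpha}$. Then $S_n\sim-n^{1-\alpha}/(1-\alpha)$
and $W_n\sim\sqrt n/4$. By \eqref{e:bounded}, the conclusion of
Fact~\ref{f:BBG} holds for all $T$ and $x_0$ exactly when $\alpha\geq1/2$.
\end{remark}

\begin{remark}[for periodic parameters, the cube becomes a ball]
If the parameters have period $d$, then \eqref{e:bounded} says that
$S_d\geq0$ and $W_d>0$. Now $S_d=d/4-\sum_{k<d}(\lambda_k-\frac12)^2$.
So the admissible vectors $(\lambda_0,\dots,\lambda_{d-1})$ form the closed
ball circumscribed about $[0,1]^d$, with the vertices of the cube removed.
\end{remark}

\begin{remark}[without boundedness, the simpler criterion fails]
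If $\lambda_n=2^n$, then $|S_n|\leq\frac43W_n$ and \eqref{e:bounded} holds.
However, every nonzero orbit for $T=-\Id$ is unbounded.
\end{remark}

\begin{example}[without linearity, the interval cannot be enlarged]
\label{ex:nonlin}
Fix any $\Lambda>1$. Let $\lambda_n:=\Lambda$ if $j^3<n\leq j^3+j$ for some
integer $j\geq1$, and $\lambda_n:=1/2$ otherwise. Then $S_n\sim n/4$, yet
\eqref{e:KM} has an unbounded orbit for some odd nonexpansive
$T\colon\RR^2\to\RR^2$ with $\Fix T=\{0\}$.
\end{example}
\begin{proof}
Only $O(n^{2/3})$ of the first $n$ parameters equal $\Lambda$, so
$S_n\sim n/4$. Pick $a\in\left]0,1\right[$ with $b:=\Lambda(1+a)-1>1$, and
set $\eta:=1/(2\Lambda)$. The function
$d(u):=\eta\operatorname{sign}(u)\min\{u^2,1\}$ is nondecreasing and
$1$-Lipschitz. For an odd $1$-Lipschitz function $g$, to be chosen, define
\[
T(u,v):=\big(u-d(u),\,-av+\sqrt{1-a^2}\,g(d(u))\big).
\]
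Then $T$ is odd and $\Fix T=\{0\}$. Writing $\Delta$ for increments, we get
from Cauchy-Schwarz that
\[
\|\Delta T\|^2\leq(\Delta u-\Delta d)^2+(\Delta d)^2+(\Delta v)^2
\leq(\Delta u)^2+(\Delta v)^2.
\]
Start at $(u_0,v_0)=(1,0)$. The recursion $u_{n+1}=u_n-\lambda_n\eta u_n^2$
does not involve $g$, and $\eta/2\leq1/u_{n+1}-1/u_n\leq1$. Hence
$d_n:=d(u_n)$ decreases to $0$, and
\[
d_n-d_{n+1}\geq\tfrac12\eta^2u_n^3\geq\varepsilon_n:=\tfrac12\eta^2(n+1)^{-3}.
\]
By linear interpolation, we may therefore prescribe
$g(d_n)=\pm\varepsilon_n$, with arbitrary signs, when $n$ is a positive
cube, and $g(d_n)=0$ otherwise. Choose the signs successively so that no
cancellation occurs in
$v_{n+1}=(1-\lambda_n(1+a))v_n+\lambda_n\sqrt{1-a^2}\,g(d_n)$. Then
\[
|v_{j^3+j+1}|=b^j|v_{j^3+1}|
\geq\tfrac12\sqrt{1-a^2}\,b^j\varepsilon_{j^3}\to\infty. \qedhere
\]
\end{proof}

\section{Banach spaces}
\label{s:Banach}

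Let $T$ be a linear operator on a Banach space $Y$ that is \emph{power
bounded}, i.e., $\sup_j\|T^j\|<+\infty$. It is \emph{mean ergodic} if
$Y=\Fix T\oplus\cran(\Id-T)$, and we then write $P$ for the associated
projection onto $\Fix T$. This is automatic if $Y$ is reflexive
\cite[Section~2.1]{Krengel}. The additional condition on the parameters is
\begin{equation}
\label{K}
\boxed{K_n:=\sum_{k<n}(2\lambda_k-1)\mu_k=O(\sigma_n^3).}\tag{K}
\end{equation}
While \eqref{H} controls the modulus of $q_n$ on the unit circle, \eqref{K}
controls its argument. To see this, set
\[
m_n:=\sum_{k<n}\lambda_k,\qquad
g_n(\theta):=e^{-im_n\theta}q_n(e^{i\theta}),\qquad
w:=e^{i\theta}-1=i\sin\theta-t/2.
\]
For $|\theta|<\pi$ no factor $1+\lambda_kw$ vanishes, by \eqref{e:mod}.
Logarithmic differentiation gives
\begin{equation}
\label{e:log}
\frac{g_n'}{ig_n}=\sum_{k<n}\frac{\mu_kw}{1+\lambda_kw}
=\sum_{k<n}\mu_k\,\frac{i\sin\theta+(\lambda_k-\frac12)t}{1-\mu_kt}.
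\end{equation}

\begin{proposition}
\label{p:A}
Suppose that \eqref{H} and \eqref{K} hold. Then $\|q_n\|_A\leq C$ and
$\|(z-1)q_n\|_A\leq C/\sigma_n$.
\end{proposition}
\begin{proof}
As in \cite{BTW}, we use the Carlson-Beurling inequality. If
$q=\sum a_jz^j$, $m\in\RR$, $g(\theta)=e^{-im\theta}q(e^{i\theta})$, and
$\sigma\geq1$, then Cauchy-Schwarz and Parseval give
\begin{equation}
\label{e:CB}
\|q\|_A^2\leq\sum_{j\in\ZZ}\frac1{\sigma^2+(j-m)^2}
\sum_j\big(\sigma^2+(j-m)^2\big)|a_j|^2
\leq C\big(\sigma\|g\|_2^2+\sigma^{-1}\|g'\|_2^2\big).
\end{equation}
Inserting $1/(1-\mu_kt)=1+\mu_kt/(1-\mu_kt)$ into \eqref{e:log}, we find
\[
-ig_n'=\big(iS_n\sin\theta+\tfrac12K_nt\big)g_n
+tw\sum_{k<n}\mu_k^2\,\frac{g_n}{1+\lambda_kw}.
\]
Proposition~\ref{p:Gauss} bounds both $g_n$ and $g_n/(1+\lambda_kw)$.
Since $|S_n|\leq\sigma_n^2$, $|K_n|\leq C\sigma_n^3$, and
$W_n^2\leq\sigma_n^4$, it follows that
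\[
|g_n'(\theta)|\leq
C\big(\sigma_n^2|\theta|+\sigma_n^3|\theta|^2+\sigma_n^4|\theta|^3\big)
e^{-c\sigma_n^2\theta^2}.
\]
Integrating this bound and \eqref{e:Gauss}, and using $|w|\leq|\theta|$ and
$|w'|=1$, we get
\[
\|g_n\|_2^2\leq C\sigma_n^{-1},\quad
\|g_n'\|_2^2\leq C\sigma_n,\quad
\|wg_n\|_2^2\leq C\sigma_n^{-3},\quad
\|(wg_n)'\|_2^2\leq C\sigma_n^{-1}.
\]
Apply \eqref{e:CB} to $q_n$ and to $(z-1)q_n$, with $m=m_n$ and
$\sigma=\sigma_n$.
\end{proof}

The converse rests on the following characterization of Hilbert space.

\begin{fact}[Kwapie\'n]
\label{f:Kw}
Let $E$ be a complex Banach space. Suppose there is $C$ such that
$\int_0^{2\pi}\|\sum_le^{ils}v_l\|^2\,ds\leq C\sum_l\|v_l\|^2$ for all
finite families $v_0,\dots,v_d$ in $E$. Then $E$ is isomorphic to a Hilbert
space.
\end{fact}
\begin{proof}
See \cite{Kw}.
\end{proof}

\begin{proposition}
\label{p:Kw}
Let $E\neq\{0\}$ be a complex Banach space and let $1<p<\infty$. Suppose
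that $M:=\sup_n\|q_n(R)\|<+\infty$ on $\ell^p(\ZZ;E)$ and that \eqref{K}
fails. Then $p=2$ and $E$ is isomorphic to a Hilbert space.
\end{proposition}
\begin{proof}
We work along a subsequence on which $|K_n|/\sigma_n^3\to\infty$ and $K_n$
has a fixed sign $\varepsilon\in\{-1,1\}$.

\emph{Step 1: a quadratic phase.}
Let $|\theta|\leq1/(2\sigma_n)$ and $k<n$. Since
$|\mu_k|\leq W_n\leq\sigma_n^2-1$, we have $|\mu_k|t\leq1/4$ and
$|2\lambda_k-1|=\sqrt{1-4\mu_k}\leq2\sigma_n$. On this interval, write
$q_n(e^{i\theta})=\exp(A_n(\theta)+i\Phi_n(\theta))$ with smooth real
functions $A_n,\Phi_n$ that vanish at $0$. Separating real and imaginary
parts in \eqref{e:log}, and using $dt/d\theta=2\sin\theta$, we obtain
\begin{align*}
A_n'(\theta)&=-\sin\theta\sum_{k<n}\frac{\mu_k}{1-\mu_kt}
=-\sin\theta\,\big(S_n+O(tW_n^2)\big)=O(\sigma_n),\\
\Phi_n''(\theta)&=\sin\theta\sum_{k<n}\frac{(2\lambda_k-1)\mu_k}{(1-\mu_kt)^2}
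=\sin\theta\,\big(K_n+O(\sigma_ntW_n^2)\big)
=\sin\theta\,\big(K_n+O(\sigma_n^3)\big).
\end{align*}
Put $\theta_n:=1/(4\sigma_n)$. Then $A_n(\theta_n)=O(1)$, so we may assume
that $e^{A_n(\theta_n)}\to\rho>0$. Given $\gamma>0$, define $\delta_n>0$ by
$\delta_n^2|K_n|\sin\theta_n=2\gamma$. Then $\delta_n\sigma_n\to0$, and
Taylor's theorem yields, for each fixed $j\in\ZZ$,
\begin{equation}
\label{e:chirp}
e^{-i(\alpha_n+\beta_nj)}\,q_n\big(e^{i(\theta_n+j\delta_n)}\big)
\to\rho\,e^{i\varepsilon\gamma j^2},
\end{equation}
where $\alpha_n:=\Phi_n(\theta_n)$ and $\beta_n:=\delta_n\Phi_n'(\theta_n)$.
Note that $\rho$ does not depend on $\gamma$.

\emph{Step 2: transference.} We follow Calder\'on \cite{Cal}. On
$Z:=L^p(\RR/2\pi\ZZ;E)$, consider the isometry
$(U_nu)(s):=e^{i\theta_n}u(s+\delta_n)$. Let $u(s)=\sum_je^{ijs}u_j$ be a
trigonometric polynomial and let $L\geq1$ be an integer. For fixed $s$, put
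$y_l:=(U_n^lu)(s)$ if $0\leq l<L+n$, and $y_l:=0$ otherwise. Then
$(q_n(R)y)_l=(U_n^lq_n(U_n)u)(s)$ for $0\leq l<L$. Integrating
$\|q_n(R)y\|^p\leq M^p\|y\|^p$ over $s$ gives
\[
L\,\|q_n(U_n)u\|_Z^p\leq M^p(L+n)\|u\|_Z^p.
\]
Letting $L\to\infty$, we get $\|q_n(U_n)u\|_Z\leq M\|u\|_Z$. The operator
$q_n(U_n)$ multiplies $u_j$ by $q_n(e^{i(\theta_n+j\delta_n)})$, and
multiplying each $u_j$ by $e^{-i(\alpha_n+\beta_nj)}$ preserves the norm of
$Z$. Thus \eqref{e:chirp} and $2\pi$-periodicity in $\gamma$ show that
\begin{equation}
\label{e:Schr}
(\forall\gamma\in\RR)\quad
\Big\|\sum_je^{i\gamma j^2}e^{ijs}u_j\Big\|_Z\leq\frac M\rho\,\|u\|_Z.
\end{equation}

\emph{Step 3: the discrete Fourier transform.} We use the Gauss sum
identity behind the Talbot effect \cite{BK}. Let $N$ be even. The sequence
$c_l:=e^{-i\pi l^2/N}$ is $N$-periodic, and completing the square gives
\[
\sum_{l=0}^{N-1}c_le^{2\pi ijl/N}=\tau e^{i\pi j^2/N},
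\qquad\text{where }\tau:=\sum_{l=0}^{N-1}c_l.
\]
By Parseval, $|\tau|=\sqrt N$. For $\gamma=\pi/N$, the function on the left
of \eqref{e:Schr} is therefore $\tau^{-1}\sum_{l=0}^{N-1}c_lu(s+2\pi l/N)$.
In this form, \eqref{e:Schr} extends by density to all $u\in Z$. Given
$v_0,\dots,v_{N-1}\in E$, take $u:=\overline{c_l}\,v_l$ on
$\left[2\pi l/N,2\pi(l+1)/N\right[$. Since $c_{l-j}=c_lc_je^{2\pi ijl/N}$,
we arrive at
\begin{equation}
\label{e:DFT}
\sum_{j=0}^{N-1}\Big\|\frac1{\sqrt N}\sum_{l=0}^{N-1}e^{2\pi ijl/N}v_l\Big\|^p
\leq\Big(\frac M\rho\Big)^p\,\sum_{l=0}^{N-1}\|v_l\|^p.
\end{equation}
A single nonzero $v_l$ shows that $N^{1-p/2}$ is bounded, and equal nonzero
$v_l$ show that $N^{p/2-1}$ is bounded. Hence $p=2$. Now fix
$v_0,\dots,v_d$, set the other $v_l$ to $0$, and let $N\to\infty$. The left
side of \eqref{e:DFT} is a Riemann sum, and the limit is the hypothesis of
Fact~\ref{f:Kw}.
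\end{proof}

\begin{theorem}[main result, Banach space version]
\label{t:Banach}
Let $E\neq\{0\}$ be a Banach space and let $1<p<\infty$. Assume that
$p\neq2$, or that $E$ is not isomorphic to a Hilbert space. For an
arbitrary real sequence $(\lambda_n)_\nnn$, the following are equivalent:
\begin{enumerate}[(i),nosep]
\item For every power bounded mean ergodic $T$ on any Banach space and all
$x_0$, the iteration \eqref{e:KM} converges strongly to $Px_0$.
\item For $T=R$ on $\ell^p(\ZZ;E)$ and all $x_0$, it converges strongly
to $0$.
\item Conditions \eqref{H} and \eqref{K} hold.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): The shift is an isometry with $\Fix R=\{0\}$. If $y$
is finitely supported, then $N^{-1}\sum_{j=0}^{N-1}R^jy\to0$ because $p>1$,
so $y\in\cran(\Id-R)$. Thus $R$ is mean ergodic and $P=0$.

(ii)$\Rightarrow$(iii): By complexifying, we may assume that $E$ is
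complex. Uniform boundedness gives $M:=\sup_n\|q_n(R)\|<+\infty$.
Restricting to a line in $E$, we see that $\|q_n(R)\|\leq M$ on scalar
$\ell^p(\ZZ)$, and that the coefficient sequence $a^{(n)}$ of $q_n$ tends
to $0$ in $\ell^p$. By duality and reflection, the bound $M$ holds on
$\ell^{p'}(\ZZ)$, where $1/p+1/p'=1$. By Riesz-Thorin it holds on
$\ell^2(\ZZ)$. Hence $\|q_n\|_\infty\leq M$ and
\[
\|q_n\|_2^2\leq\|a^{(n)}\|_{\ell^p}\|a^{(n)}\|_{\ell^{p'}}
\leq M\|a^{(n)}\|_{\ell^p}\to0.
\]
Proposition~\ref{p:nec} yields \eqref{H}, and Proposition~\ref{p:Kw} yields
\eqref{K}.

(iii)$\Rightarrow$(i): Since $\|q(T)\|\leq\|q\|_A\sup_j\|T^j\|$,
Proposition~\ref{p:A} gives \eqref{e:two}. So $q_n(T)\to0$ pointwise on
$\cran(\Id-T)$, while $q_n(T)$ is the identity on $\Fix T$.
\end{proof}

\begin{remark}[outside Hilbert space, the critical divergence rate is $n^{2/3}$]
\label{r:23}
For parameters in $[0,1]$ we have $|K_n|\leq S_n$, so \eqref{K} is
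automatic. For bounded parameters we have $K_n=O(n)$, so both \eqref{H}
and \eqref{K} follow from
\begin{equation}
\label{e:23}
\liminf_{n\to\infty}\,n^{-2/3}\sum_{k<n}(1-\lambda_k)\lambda_k>0.
\end{equation}
This rate is sharp. Let $\varepsilon_j\in[0,1/4]$ tend to $0$, put
$\lambda_{2j}:=1/2$, and choose $\lambda_{2j+1}\geq1$ with
$\mu_{2j+1}=\varepsilon_j-1/4$. Then $S_n=\sum_{j<n/2}\varepsilon_j+O(1)$,
$W_n\sim\sqrt n/4$, and $K_n\sim-\sqrt2\,n/8$. Here \eqref{H} always holds,
and \eqref{K} is \emph{equivalent} to \eqref{e:23}. In particular, the
divergent series alone is insufficient in $\ell^p$ whenever $p\neq2$.
\end{remark}

\begin{remark}[a characterization of Hilbert space]
Fix any sequence that satisfies \eqref{H} but not \eqref{K}; for example,
let $1/2$ and $(1+\sqrt2)/2$ alternate. Then $E$ is isomorphic to a Hilbert
space if and only if all orbits of \eqref{e:KM} for the shift on
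$\ell^2(\ZZ;E)$ tend to $0$. This follows from Theorems~\ref{t:main}
and~\ref{t:Banach}.
\end{remark}

\section{Complex parameters and the optimal rate}
\label{s:complex}

Real parameters cannot improve on the worst-case residual rate $1/\sqrt n$.
Indeed, let $T$ be a plane rotation with $t=4/(n+1)$ and let $\|x_0\|=1$.
Since $\mu_k\leq1/4$, \eqref{e:mod} gives
\[
\|x_n-Tx_n\|^2\geq t(1-t/4)^n\geq\frac4{e(n+1)}.
\]
But $(1-\lambda)\lambda$ is also real on the line
$\operatorname{Re}\lambda=1/2$, where it equals $|\lambda|^2$ and is
unbounded. This line consists of the numbers $\lambda=1/(1-\omega)$ with
$|\omega|=1$ and $\omega\neq1$, and for these
$1-\lambda+\lambda z=(z-\omega)/(1-\omega)$.

For $k=\sum_lb_l2^l$ in binary, set
$\omega_k:=\exp(2\pi i\sum_lb_l2^{-l-1})$; this is the van der Corput
ordering. For $j\geq0$, let $B_j$ be the list of the numbers
$1/(1-\omega_k)$, $2^j\leq k<2^{j+1}$. We run through every list three
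times:
\begin{equation}
\label{e:schedule}
\boxed{(\lambda_n)_\nnn:=(B_0,B_0,B_0,B_1,B_1,B_1,B_2,B_2,B_2,\dots).}
\end{equation}
Thus $B_0=(\frac12)$ and $B_1=(\frac{1+i}2,\frac{1-i}2)$. If $2^l$ divides
$k$, then $\omega_k,\dots,\omega_{k+2^l-1}$ are the roots of
$z^{2^l}-\omega_k^{2^l}$. In particular, a complete list $B_j$ contributes
the factor $(1+z^{2^j})/2$ to $q_n$. It remains to control incomplete lists.

\begin{proposition}
\label{p:partial}
Let $N=2^j$, let $0\leq m<N$, and let $|z|=1$. Then
\[
\Pi(z):=\prod_{N\leq k<N+m}\frac{z-\omega_k}{1-\omega_k}
\qquad\text{satisfies}\qquad
|\Pi(z)|\leq e^2\max\{1,N|z-1|\}.
\]
\end{proposition}
\begin{proof}
Write $m=\sum_{l\in I}2^l$ and $\zeta:=\omega_{N+m}$, so that $\zeta^N=-1$.
The range of $k$ splits into runs of length $2^l$, $l\in I$, which start at
$k_l:=N+\sum_{l'\in I,\,l'>l}2^{l'}$. Comparing binary digits gives
$\omega_{k_l}^{2^l}=-\zeta^{2^l}$. Hence
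\[
|\Pi(z)|=\prod_{l\in I}f_l,\qquad\text{where }
f_l:=\frac{|z^{2^l}+\zeta^{2^l}|}{|1+\zeta^{2^l}|}.
\]
Put $v:=|z-1|$, and $u_l:=2^l/|1-\zeta^{2^l}|$ for $0\leq l\leq j$. Then
$u_l\geq2^{l-1}$ and $u_j=N/2$. For $l<j$ we have
$u_{l+1}/u_l=2/|1+\zeta^{2^l}|\geq1$ and $|z^{2^l}-1|\leq2^lv$. Therefore
\[
f_l\leq\frac{u_{l+1}}{u_l}
\qquad\text{and}\qquad
f_l\leq1+2^{l-1}v\,\frac{u_{l+1}}{u_l}
\leq1+v(2^{l-1}+u_{l+1}-u_l)\leq1+vu_{l+1}.
\]
All these upper bounds are at least $1$, so we may multiply them over
$l\notin I$ as well. Let $L$ be the least $l<j$ with $vu_{l+1}>1$, and let
$L:=j$ if there is none. If $L\geq1$, then $vu_L\leq1$, and the indices
$l<L$ contribute at most $\exp(v(2^{L-1}+u_L))\leq e^2$. If $L<j$, then the
index $L$ contributes at most $2vu_{L+1}$, and the indices $l>L$ contribute
at most $u_j/u_{L+1}$. The product of the last two bounds is $Nv$.
\end{proof}

\begin{theorem}[optimal order at every step]
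\label{t:complex}
Let $T$ be a linear operator on a complex Banach space with
$M:=\sup_{j\geq0}\|T^j\|<+\infty$, and use the parameters
\eqref{e:schedule}. Then, with an absolute constant $C$,
\[
(\forall\nnn)\quad
\|x_n-Tx_n\|\leq\frac{CM}{n+1}\operatorname{dist}(x_0,\Fix T).
\]
If $T$ is mean ergodic, then also $x_n\to Px_0$.
\end{theorem}
\begin{proof}
Choose $N=2^j$ with $3(N-1)\leq n<3(2N-1)$. Then
\[
q_n(z)=D(z)^3\Big(\frac{1+z^N}2\Big)^s\,\Pi(z),\qquad
D(z):=\prod_{l<j}\frac{1+z^{2^l}}2=\frac{1+z+\dots+z^{N-1}}N,
\]
where $s\in\{0,1,2\}$ and $\Pi$ is as in Proposition~\ref{p:partial}. On
the unit circle, $|D(z)|\leq\min\{1,2/(N|z-1|)\}$. Thus
$|q_n(e^{i\theta})|\leq C(1+N|\theta|)^{-2}$ for $|\theta|\leq\pi$, whence
$\|q_n\|_2^2\leq C/N$ and $\|(z-1)q_n\|_2^2\leq C/N^3$. Both polynomials
have at most $n+2\leq6N$ coefficients. By Cauchy-Schwarz, $\|q_n\|_A\leq C$
and $\|(z-1)q_n\|_A\leq C/(n+1)$. The rate follows because
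$x_n-Tx_n=q_n(T)(\Id-T)(x_0-f)$ for every $f\in\Fix T$. Convergence follows
as in Theorem~\ref{t:Banach}.
\end{proof}

\begin{remark}[optimality and related schemes]
No sequence of complex parameters has a better worst-case order, even for
rotations of $\mathbb C$. Indeed, $(z-1)q_n$ has derivative $1$ at $z=1$,
so Bernstein's inequality gives $\|(z-1)q_n\|_\infty\geq1/(n+1)$.
The order $1/n$ is classical for Ces\`aro means and for Halpern's iteration
\cite{Lieder}, which use a running sum or an anchor in addition to the
current point. Ordering complex Richardson parameters for stability is also
an established idea; see Reichel \cite{Reichel}. For the extragradient
method on biaffine problems, Wu, Zheng, Cai, and Luo \cite{WZCL} give
horizon-free stepsizes with a near-optimal rate. The point of
Theorem~\ref{t:complex} is that \eqref{e:KM} itself reaches the exact order
at every $n$, with one fixed schedule, in every complex Banach space.
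\end{remark}

\section{Conclusions}
\label{s:last}

For linear operators, the \KM\ parameters need not lie in $[0,1]$. The real
sequences that always give strong convergence are described by \eqref{H} in
Hilbert spaces, and by \eqref{H} together with \eqref{K} in Banach spaces.
Inside $[0,1]$ both criteria reduce to the divergent-series condition, so
the geometry of the space becomes visible only outside that interval.
Complex parameters can, in addition, accelerate the iteration to the
optimal order. We have not characterized the admissible complex sequences,
nor the real sequences that work for all nonlinear nonexpansive mappings
with a fixed point. By Example~\ref{ex:nonlin}, the latter class is
strictly smaller than the one described by \eqref{H}.

\end{document}
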